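\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hilb}{\mathcal{H}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\dop}{d_{\mathrm{op}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}

\title{Operator Covers, Joint Measurability, and the Sample Complexity of POVM Hypothesis Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
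\maketitle

\begin{abstract}
We study PAC learning of quantum measurement classes from labeled quantum registers. For a class that splits into $N$ approximately jointly measurable parts of dimension $d$, Magner and Padakandla gave the sample bound $O(Nd/\epsilon^2)$ at constant confidence. We prove the optimal bound $O((d+\log N)/\epsilon^2)$, in any Hilbert space dimension. It follows from a general result on sample reuse: any $N$ learning rules, however incompatible their measurements, can share one training set, and $O(\epsilon^{-2}\log N)$ further samples suffice to compete with the best of them. The number $N$ can be replaced by the norm of a sum of positive operators. This leads to a notion of \emph{operator cover} that determines the sample complexity of every class, up to constant factors in sample size and accuracy and an additive $O(\epsilon^{-2})$. We also show that the classical fundamental theorem of learning has no analogue of the form previously proposed. There is a learnable class of commuting binary measurements that has an unlearnable subclass and whose risks cannot be estimated uniformly by any measurement. Hence no dimension that is monotone in the hypothesis class characterizes learnability.
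\end{abstract}

\section{Introduction}

This work concerns the number of samples needed in the following supervised learning problem, introduced in~\cite{HPS}. Pairs $(X,Y)$, with $X$ a quantum state and $Y\in\{0,1\}$ a label, are drawn independently from an unknown distribution. For each pair, the learner receives the label and one register prepared in state $X$. It may measure the registers in any way, and it must then return a member of a known class $\Hyp$ of two-outcome measurements (POVMs). The returned measurement should predict the label of a fresh register almost as well as the best member of $\Hyp$.

A classical learner can evaluate all hypotheses on the same data. A quantum learner can do so directly only for hypotheses that are \emph{jointly measurable}, that is, obtained by post-processing the outcome of one root measurement. The main theorem of Magner and Padakandla~\cite[Theorem~4]{MP} builds on this observation. Given a partition $\Part$ of $\Hyp$ into approximately jointly measurable parts, their denoised empirical risk minimization (DERM) rule spends a separate batch of samples on each part. The resulting bound is
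\begin{equation}\label{eq:old}
O\Big(|\Part|\,\frac{d+\log(1/\delta)}{\epsilon^2}\Big),
\end{equation}
where $d$ bounds a fat-shattering dimension. From it they deduce that a class is learnable exactly when its fat-shattering dimension is finite at every scale~\cite[Corollary~1]{MP}.

We address two questions raised by that theorem. The first is what incompatibility really costs. Classically, a union of $|\Part|$ classes costs an additive $\epsilon^{-2}\log|\Part|$ samples, because one can train on every part with the same data and then validate. We show that the same cost is achievable with quantum data, although the training set cannot be copied. The second question is whether a shattering dimension can characterize learnability. We show that none can, and we give matching conditions of a different kind. In particular, the criterion in~\cite{MP} is incorrect as stated, and the dimension in~\eqref{eq:old} must be computed on the outcomes of the root measurements (Remark~\ref{rem:gap}).

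\subsection{Prior work}

Finite classes were treated in~\cite{HPS}, and infinite classes with a jointly measurable partition in~\cite{PM,MP}. All of these bounds grow at least linearly with the number of parts. Heidari and Szpankowski~\cite{HS} obtain a bound that is logarithmic in the number of extreme points of the class, multiplied by a shadow norm that can grow with the Hilbert space dimension. Das and Magner~\cite{DM} compare entangled and single-copy rules, and use~\eqref{eq:old} as their general upper bound.

For a finite set of $N$ given measurements, entangled rules do much better. Aaronson~\cite{Aar} showed that $\operatorname{polylog}N$ copies suffice to find a measurement with large acceptance probability. B\u{a}descu and O'Donnell~\cite{BO} solved this \emph{threshold search} problem with $O(\epsilon^{-2}\log^2N)$ copies, and Fanizza, Quek and Rosati~\cite{FQR} applied their method to risk minimization with classical inputs. Chen, O'Donnell, Pelecanos and Wright~\cite{COPW} reached the classical rates for online shadow tomography, with a single factor of $\log N$. In view of their work, we claim no novelty for the order $\epsilon^{-2}\log N$ when the class consists of $N$ hypotheses. Estimating all $N$ risks is possible with $O(\epsilon^{-2}\log^2N)$ copies in any dimension~\cite{JHL,GPSTW}.

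These results can be applied to a partition by treating ``train on one part, then validate'' as a single test. Each copy of the input to such a test is a whole training set, and threshold search needs $\Omega(\log|\Part|)$ copies in general. This route therefore gives the product $\epsilon^{-2}d\log|\Part|$ at best. Our bound is additive, and our general theorem needs no finite list of tests.

Our learning rule is a noncommutative form of the exponential mechanism~\cite{MT}. It is related to the quantum OR test~\cite{HLM}, to blended measurements~\cite{WB}, and to integral forms of the pretty good measurement such as the one in~\cite{GPSTW}. The link between privacy and gentle measurement is due to Aaronson and Rothblum~\cite{AR}. The idea of measuring damage by the number of disturbed registers comes from the quantum Efron--Stein analysis of~\cite{COPW}. What we add is an operator-valued prior on the training registers, and a bound on the damage to the remaining registers that holds for every such prior. Operator covers extend the classical data-dependent covers of~\cite{HKLM}.

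Learning without uniform convergence is known in stochastic convex optimization~\cite{SSSS}. Failure of proper learnability to pass to subclasses is known in multiclass problems with infinitely many labels~\cite{ADDST}. Neither occurs in classical binary classification. Our example has two labels and the misclassification loss, and it adapts Shamir's secret sharing~\cite{Shamir}.

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{No monotone dimension characterizes learnability:}
We construct a learnable POVM class with an unlearnable subclass (Theorem~\ref{thm:nogo}). This excludes every criterion that is inherited by subclasses, including uniform convergence of any risk estimator.

\item \textbf{Incompatible learning rules can share a training set:}
We define a rule called the \emph{Gibbs race} and prove an Occam-type bound for it (Theorem~\ref{thm:race}). It competes with $N$ arbitrary rules while using their training set only once (Theorem~\ref{thm:share}).

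\item \textbf{An optimal bound and matching conditions:}
At constant confidence we improve~\eqref{eq:old} to $O((d+\log|\Part|)/\epsilon^2)$, which is optimal (Theorem~\ref{thm:partition}). For arbitrary classes, we bound the sample complexity from both sides by operator covers (Theorem~\ref{thm:cover}).

\item \textbf{Example POVM classes:}
We treat variational circuits followed by a classical classifier, and infinite classes of measurements with bounded overlap. We also verify that single-copy rules cannot avoid a linear dependence on $|\Part|$.
\end{enumerate}

\noindent\textbf{The proofs are collected in Section~\ref{sec:proofs}.}

\section{Main results: learnability, uniform convergence, and subclasses}

\subsection{Preliminaries}

Hilbert spaces are separable, and measurements have countably many outcomes. The norm $\|\cdot\|$ of an operator is the operator norm. An \emph{effect} is an operator $Q$ with $0\le Q\le I$. The letters $c$ and $C$ denote positive absolute constants.

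The domain $\X$ is a set of density operators on a Hilbert space $\Hilb$. A hypothesis $h$ is given by an effect $E_h$, and it outputs $1$ on the state $x$ with probability $\tr(xE_h)$. For a distribution $\Dist$ on $\X\times\{0,1\}$, put
\[
\omega=\E_{(X,Y)\sim\Dist}\big[X\otimes\proj{Y}\big],
\qquad
\Lambda_h=E_h\otimes\proj0+(I-E_h)\otimes\proj1 .
\]
A training set of size $n$ is in the state $\omega^{\otimes n}$. The misclassification risk of $h$ is $R(h)=\tr(\omega\Lambda_h)$, and $\Lambda_h$ is an effect.

\begin{definition}[POVM class learning~\cite{HPS,MP}]
A learning rule on $n$ samples is a POVM on $n$ labeled registers with outcomes in $\Hyp$. It is $(\epsilon,\delta)$-PAC if, for every $\Dist$, its outcome $\hat h$ satisfies
\[
\Prob\Big[R(\hat h)\le\inf_{h\in\Hyp}R(h)+\epsilon\Big]\ge1-\delta .
\]
The least $n\ge1$ admitting such a rule is denoted by $n_\Hyp(\epsilon,\delta)$. The class is PAC learnable if this number is finite for all $\epsilon,\delta\in(0,1)$.
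\end{definition}

A class $\F$ of real functions \emph{$\gamma$-shatters} points $z_1,\dots,z_d$ if there are numbers $r_1,\dots,r_d$ such that, for each $\sigma\in\{\pm1\}^d$, some $f\in\F$ satisfies $\sigma_i(f(z_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $d$ is $\fat_\gamma(\F)$. As in~\cite{MP}, $\fat_\gamma(\Hyp)$ refers to the functions $x\mapsto\tr(xE_h)$ on $\X$.

\begin{definition}[Approximately jointly measurable partition]\label{def:partition}
A partition $\Part$ of $\Hyp$ is $\gamma$-jointly measurable if each part $P$ comes with a root POVM $(\Pi^P_z)_z$, and each $h\in P$ with a function $f_h$ from its outcomes to $[0,1]$, such that
\[
\Big|\tr(xE_h)-\sum_zf_h(z)\tr(x\Pi^P_z)\Big|\le\gamma\qquad\text{for all }x\in\X .
\]
We call $\F_P=\{f_h:h\in P\}$ the \emph{post-processing class} of $P$.
\end{definition}

The partitions of~\cite{MP} have this form, with $\Pi^P$ the center of the part and $f_h$ the classical channel in the fine-graining of $h$.

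\subsection{A learnable class with an unlearnable subclass}

\begin{theorem}[Learnability does not pass to subclasses]\label{thm:nogo}
There are a countable domain $\X$ and countable POVM classes $\Hyp_0\subset\Hyp$, with all states and effects diagonal in one basis, for which the following hold.
\begin{enumerate}
\item $\Hyp$ is jointly measurable, and $\fat_\gamma(\Hyp)\le2$ for every $\gamma>0$.
\item $\Hyp$ is PAC learnable, with $n_\Hyp(\epsilon,\delta)=O\big(\epsilon^{-2}\log\frac{2}{\epsilon\delta}\big)$.
\item $n_{\Hyp_0}(\epsilon,\delta)=\infty$ whenever $\epsilon<1/2$ and $\delta<3/4$.
\item No measurement on finitely many samples produces estimates $\hat R(h)$ that satisfy, for every $\Dist$,
\[
\Prob\Big[\sup_{h\in\Hyp}|\hat R(h)-R(h)|<1/4\Big]>1/4 .
\]
\end{enumerate}
\end{theorem}

Call a condition on $(\X,\Hyp)$ \emph{hereditary} if it remains true when $\Hyp$ is replaced by a nonempty subclass. Finiteness of a shattering dimension is hereditary for any notion of shattering in which a set shattered by a subclass is shattered by the class. Finiteness of joint measurability covering numbers is also hereditary, as is convergence of Rademacher complexities to zero.

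\begin{corollary}[No hereditary characterization]\label{cor:nogo}
No hereditary condition is equivalent to PAC learnability of POVM classes, even among jointly measurable classes.
\end{corollary}

\begin{remark}[Which dimension belongs in the bound]\label{rem:gap}
Theorem~4 of~\cite{MP} states~\eqref{eq:old} with $d$ a bound on $\fat_\gamma(\Hyp)$. The class $\Hyp_0$ contradicts that statement and Corollary~1 of~\cite{MP}. Their proof needs the Rademacher complexity of functions of the observed root outcome, but it uses the dimension of functions of the unobserved state. The bound~\eqref{eq:old} is valid when $d$ bounds the dimensions of the classes $\F_P$. That is the version we improve below.
\end{remark}

\section{Main results: Incompatible learning rules can share a training set}

\subsection{Operator lists and the Gibbs race}

Many classical learners use a training set to produce a list of candidates, and then a validation set to choose among them. We generalize the first step as follows.

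\begin{definition}[Operator list]
An operator list on $n$ samples is a family $T=(T_g)_{g\in\Hyp}$ of positive operators on $n$ labeled registers, countably many of them nonzero. Its \emph{size} is $\big\|\sum_gT_g\big\|$, which we require to be finite.
\end{definition}

If the $T_g$ are commuting projections, they describe an ordinary list that depends on the data, and the size is its largest length. In general the $T_g$ do not commute, and no measurement reads off the list.

\begin{definition}[Gibbs race]\label{def:race}
Fix an operator list $T$ on $n$ training samples, a number $m$ of validation samples, and $\lambda>0$. On the $n+m$ labeled registers, define
\[
A_g=T_g\otimes\big(e^{-\lambda\Lambda_g}\big)^{\otimes m},\qquad
S=\sum_gA_g,\qquad
M_g=\int_0^\infty e^{-tS/2}A_g\,e^{-tS/2}\,dt .
\]
The operators $M_g$ sum to the projection onto $(\ker S)^\perp$. The Gibbs race is the learning rule that returns $g$ on outcome $M_g$, and a fixed hypothesis on the remaining outcome.
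\end{definition}

One can picture a detector for each $g$, with rate operator $A_g$. All detectors run at once, and the rule returns the first one to fire. In the commuting case it picks $g$ with probability proportional to $T_g$ times an exponentially decreasing function of the validation loss.

\subsection{An Occam bound for operator lists}

\begin{theorem}[Guarantee for the Gibbs race]\label{thm:race}
Let $T$ be an operator list on $n$ samples of size at most $L$, where $L\ge1$. For $\eta,\delta\in(0,1)$, take
\begin{equation}\label{eq:params}
k=\lceil\ln(5/\delta)\rceil,\qquad \lambda=\frac{\eta}{28k},\qquad
m=\Big\lceil\frac{56k(\ln L+3k)}{\eta^2}\Big\rceil .
\end{equation}
Then for every $\Dist$, every real $r$, and every effect $Q$ with $Q\le\sum_{g:R(g)\le r}T_g$, the output $\hat g$ of the Gibbs race satisfies
\[
\Prob\big[R(\hat g)\le r+\eta\big]\ \ge\ \tr(Q\,\omega^{\otimes n})-\delta .
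\]
\end{theorem}

The rule does not depend on $r$ or $Q$. The number $m$ does not depend on $n$, on $\dim\Hilb$, or on the number of nonzero $T_g$. The proof uses only that each $\Lambda_g$ is an effect, so it also covers larger label sets and any loss with values in $[0,1]$.

The race may disturb the training registers severely. This is harmless, because they are needed only to ensure that some detector fires early. The quality of the winner is certified by the validation registers, and we prove that few of those are disturbed.

\begin{theorem}[Sharing one training set]\label{thm:share}
Take any $N$ learning rules on $n$ samples, and let $\hat h_i$ denote the output of the $i$th rule when it is run alone. Let $m$ be given by~\eqref{eq:params} with $L=N$. There is one rule on $n+m$ samples whose output $\hat g$ satisfies, for every $\Dist$ and $r$,
\[
\Prob\big[R(\hat g)\le r+\eta\big]\ \ge\ \max_{i\le N}\Prob\big[R(\hat h_i)\le r\big]-\delta .
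\]
In particular, if $\Hyp=\Hyp_1\cup\dots\cup\Hyp_N$, then
\[
n_\Hyp(\epsilon+\eta,\ \delta_0+\delta)\ \le\ \max_{i\le N}n_{\Hyp_i}(\epsilon,\delta_0)
+C\,\frac{\log(2N/\delta)\log(2/\delta)}{\eta^2}.
\]
\end{theorem}

The $N$ rules may be entangled across samples and mutually incompatible. Their sample size enters with coefficient one, as it does in classical hold-out validation.

\section{Main results: An optimal bound and matching conditions for learnability}

\subsection{The cost of a jointly measurable partition}

\begin{theorem}[Sample complexity from a partition]\label{thm:partition}
Let $\epsilon,\delta\in(0,1)$, and let $\Part$ be a finite $\epsilon/8$-jointly measurable partition of $\Hyp$. Suppose that $\fat_{c\epsilon}(\F_P)\le d$ for every part $P$, where $c$ is a suitable absolute constant. Then
\[
n_\Hyp(\epsilon,\delta)\ \le\ C\,\frac{d+\log(2|\Part|/\delta)\log(2/\delta)}{\epsilon^2}.
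\]
For fixed $\delta$ and $d\ge1$ this is $O((d+\log|\Part|)/\epsilon^2)$. For small enough $\epsilon$ and $\delta$, no bound of smaller order holds for all classes with at most $|\Part|$ parts of dimension at most $d$.
\end{theorem}

The dependence on $|\Part|$ is exponentially smaller than in~\eqref{eq:old}, and it no longer multiplies $d$. The dimension is also needed at only one scale.

\subsection{Necessary and sufficient conditions for PAC learnability}

By Corollary~\ref{cor:nogo}, an exact condition must allow a class to become easier when hypotheses are added. The following one does so, because added hypotheses may serve as candidates.

\begin{definition}[Operator cover]
An operator list $T$ on $n$ samples is an \emph{$\epsilon$-cover} of $\Hyp$ if for every $\Dist$ there is an effect $Q$ with
\[
\tr(Q\,\omega^{\otimes n})\ge\frac78,
\qquad
Q\le\sum_{g:\ R(g)\le\inf_hR(h)+\epsilon}T_g .
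\]
Let $\dop(\epsilon)$ be the least $n\ge1$ for which $\Hyp$ has an $\epsilon$-cover on $n$ samples of size at most $e^{\epsilon^2n}$, or $\infty$ if there is none.
\end{definition}

The size of a cover plays the role of the classical growth function. For a classical VC class and a large enough sample, one obtains a cover by listing one hypothesis for each labeling of the sample that the class realizes.

\begin{theorem}[Sample complexity of an arbitrary class]\label{thm:cover}
For every POVM class and all $\epsilon,\delta\in(0,1)$,
\[
\dop(\epsilon)\le n_\Hyp(\epsilon,1/8),
\qquad
n_\Hyp(2\epsilon,\delta)\le C\Big(\dop(\epsilon)+\frac{\log(2/\delta)}{\epsilon^2}\Big)\log\frac2\delta .
\]
The upper bound is achieved by a Gibbs race.
\end{theorem}

\begin{corollary}[Matching conditions]
A POVM class is PAC learnable if and only if $\dop(\epsilon)<\infty$ for every $\epsilon\in(0,1)$. Every learnable class is learnable by Gibbs races.
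\end{corollary}

The first inequality of Theorem~\ref{thm:cover} is immediate, since a learning rule is a cover of size one. The content is in the second. A family of operators may exceed the normalization of a POVM by a factor exponential in $\epsilon^2n$, and it still yields a physical learner with $O(n+\epsilon^{-2})$ samples at constant confidence.

\subsection{Examples and applications}

\begin{example}[A variational circuit followed by a classical classifier]
Fix the positions of $p\ge1$ two-qubit gates in a circuit. A hypothesis chooses the gates, measures all qubits in the computational basis, and applies a Boolean function from a fixed class of VC dimension $d$. Round each gate to an $\epsilon/(8p)$-net of the two-qubit unitaries in operator norm. This changes the outcome distribution by at most $\epsilon/8$ in total variation. Grouping hypotheses by their rounded circuit gives a partition with at most $(Cp/\epsilon)^{32p}$ parts. Theorem~\ref{thm:partition} yields
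\[
n_\Hyp(\epsilon,1/4)=O\Big(\frac{d+p\log(2p/\epsilon)}{\epsilon^2}\Big)
\]
for any number of qubits. On the same partition, \eqref{eq:old} is exponential in $p$.
\end{example}

The next application uses no partition. The class may be infinite, and its cardinality is replaced by an operator norm.

\begin{theorem}[Classes of bounded overlap]\label{thm:overlap}
Let $\Hyp$ be countable, and suppose that $\big\|\sum_hE_h^{\otimes q}\big\|\le W$ for some integer $q\ge1$ and some $W\ge1$. Then, on any domain,
\[
n_\Hyp(\epsilon,1/4)=O\Big(\frac{q\log(2/\epsilon)+\log W}{\epsilon^2}\Big).
\]
\end{theorem}

Finally, measuring several registers together is essential for Theorem~\ref{thm:partition}. The argument is of the standard kind used for Pauli observables~\cite{CCHL}.

\begin{example}[Single-copy rules pay linearly]\label{ex:single}
Let $G_1,\dots,G_N$, with $N\ge2$, be anticommuting Hermitian unitaries on a finite-dimensional space. Take the hypotheses $E_i=(I+G_i)/2$, and let $\X$ contain all states. The partition into singletons has $N$ parts of dimension zero. For $\epsilon\le1/8$, every $(\epsilon,1/4)$-PAC rule that measures the registers one after another, even adaptively, needs at least $N/(128\epsilon^2)$ samples. This is verified in Section~\ref{sec:single}.
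\end{example}

\section{Conclusion}

At constant confidence, combining incompatible measurement classes costs the same order of samples as combining classical classes. This gives the optimal form of the bound of Magner and Padakandla and, through operator covers, two-sided bounds for every class. The other half of the classical theory does not carry over: learnability implies neither uniform convergence nor learnability of subclasses.

Two questions remain open. Our validation cost is $\log(2L/\delta)\log(2/\delta)$, against $\log(2L/\delta)$ classically. We do not know whether the extra factor is necessary, and because of it \eqref{eq:old} can be the smaller bound when there are few parts and $\delta$ is very small. Also, Theorem~\ref{thm:nogo} uses a restricted domain, as the framework allows. We do not know whether such an example exists when $\X$ contains all states.

\section{Supplementary material: proofs}\label{sec:proofs}

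\subsection{Proof of Theorem~\ref{thm:nogo}}

The states will be indexed by the leaves of a tree, and the hypotheses by its nodes. The argument has four steps.
\begin{enumerate}
\item We define the tree, the states and the hypotheses.
\item We show that samples from two different leaves often reveal where their paths separate.
\item We use this to learn the class of all nodes.
\item We show that no fixed number of samples from one leaf identifies it.
\end{enumerate}

\paragraph{Step 1: The construction}
For each $\ell\ge1$ we build a finite block. Define fields $\mathbb F_s$ and sets $\mathcal A_s$, for $s=\ell,\ell-1,\dots,1$, as follows. The field $\mathbb F_\ell$ has order $2^{\ell^2}$, and for $s<\ell$ the field $\mathbb F_s$ has order $|\mathcal A_{s+1}|$. The set $\mathcal A_s$ consists of the multilinear polynomials over $\mathbb F_s$ in the variables $y_{s+1},\dots,y_\ell$. Thus $\mathcal A_\ell=\mathbb F_\ell$. All these cardinalities are powers of two, and
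\[
|\mathbb F_s|\ge2^{\ell^2},\qquad |\mathbb F_s|\ge|\mathcal A_t|\quad(t>s).
\]
Fix injections $\iota_{s,t}:\mathcal A_t\to\mathbb F_s$ for $t>s$.

The nodes of block $\ell$ are the tuples $(\ell;a_1,\dots,a_t)$ with $0\le t\le\ell$ and $a_s\in\mathcal A_s$, ordered by extension. Those with $t=\ell$ are leaves. Join the blocks under a common root. We identify each node with the set of leaves below it.

The \emph{level-$t$ share} of a leaf $a=(\ell;a_1,\dots,a_\ell)$ is
\[
\mathrm{sh}_t(a)=\Big(a_t,\ \big(a_s|_{y_t=\iota_{s,t}(a_t)}\big)_{s<t}\Big),\qquad 1\le t\le\ell .
\]
A \emph{record} of $a$ consists of the following data, with all random choices independent:
\begin{itemize}
\item the block number $\ell$;
\item for each $t$, either $\mathrm{sh}_t(a)$ or an erasure symbol, each with probability $1/2$;
\item for each node $v$ of block $\ell$, a bit $b_v$, equal to $1$ if $a\in v$ and uniform otherwise.
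\end{itemize}
There are countably many possible records. Let them index an orthonormal basis of $\Hilb$. Let $x_a$ be the diagonal state given by the law of a record of $a$, and let $\X$ be the set of all $x_a$.

For a node $v$ other than the root, the hypothesis $h_v$ reads the record. It outputs $b_v$ if the record belongs to the block of $v$, and a fair bit otherwise. The hypothesis of the root always outputs $1$. We also allow $v=\emptyset$, whose hypothesis always outputs a fair bit. Let $\Hyp$ contain all of these, and let $\Hyp_0$ contain the hypotheses of the leaves. In every case
\begin{equation}\label{eq:profile}
\tr(x_aE_{h_v})=\tfrac12\big(1+\mathbf 1[a\in v]\big).
\end{equation}

The measurement that reads the record is a root POVM for $\Hyp$. By~\eqref{eq:profile}, shattering three leaves $a,a',a''$ would require two nodes whose intersections with them are $\{a,a'\}$ and $\{a',a''\}$. This is impossible, since nodes are nested or disjoint. Statement~1 follows.

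\paragraph{Step 2: Decoding a pair of records}
For distinct leaves $a,a'$, let $w(a,a')$ be the largest node that contains $a$ and not $a'$.

\begin{lemma}\label{lem:pair}
There is a map from pairs of records to nodes that, given independent records of any two distinct leaves $a,a'$, returns $w(a,a')$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
If the block numbers differ, return the top node of the first record's block. This is $w(a,a')$.

Otherwise, let $t$ be the least level at which both shares are present and their first entries differ. Return the root if there is no such level. For each $s<t$, the two shares prescribe restrictions at the distinct points $y_t=\iota_{s,t}(a_t)$ and $y_t=\iota_{s,t}(a'_t)$. A multilinear polynomial is affine in $y_t$, so exactly one $\tilde a_s\in\mathcal A_s$ has these two restrictions. Return $(\ell;\tilde a_1,\dots,\tilde a_{t-1},a_t)$.

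Let $t_0$ be the first level at which $a$ and $a'$ differ. With probability $1/4$, both shares at level $t_0$ are present. In that event $t=t_0$, and $\tilde a_s=a_s=a'_s$ for all $s<t$. The output is then $w(a,a')$.
\end{proof}

\paragraph{Step 3: Learning the whole class}
Read $J=\lceil16\epsilon^{-2}\ln(2/\delta)\rceil$ disjoint pairs of records, and apply Lemma~\ref{lem:pair} to each pair. Form a list from the resulting nodes, the root and $\emptyset$. We claim that, with probability at least $1-\delta/2$, it contains a node with excess risk at most $\epsilon/2$.

Let $\mu$ be the distribution of the leaf under $\Dist$. By~\eqref{eq:profile},
\[
|R(h_u)-R(h_v)|\le\mu(u\triangle v)/2 .
\]
Fix $v$ with excess risk at most $\epsilon/4$. It suffices to find $w$ in the list with $\mu(w\triangle v)\le\epsilon/2$. If $\mu(v)\le\epsilon/2$, take $w=\emptyset$. Otherwise, let $u$ be the largest node containing $v$ with $\mu(u\setminus v)\le\epsilon/2$. If $u$ is the root, take $w=u$.

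In the remaining case $u$ has a parent $p$, and $\mu(p\setminus v)>\epsilon/2$. With probability at least $\epsilon^2/4$, a given pair of samples comes from leaves $a\in v$ and $a'\in p\setminus v$. Then $v$ contains $a$ and not $a'$, while $p$ contains both. Therefore
\[
v\subseteq w(a,a')\subseteq u .
\]
By Lemma~\ref{lem:pair}, each pair contributes a suitable node with probability at least $\epsilon^2/16$. The claim follows from the choice of $J$.

Now read $O(\epsilon^{-2}\log(2J/\delta))$ fresh records, evaluate every listed hypothesis on all of them, and return one with least empirical risk. Hoeffding's inequality and a union bound prove statement~2.

\paragraph{Step 4: A single leaf cannot be identified}
Fix a sample size $n$, and choose $\ell$ so large that
\[
(1-2^{-n})^\ell\le1/8,\qquad 2^{(\ell+1)n-\ell^2}\le1/8 .
\]
Draw $a$ uniformly from the leaves of block $\ell$. The state $x_a^{\otimes n}$ is diagonal, so any measurement of it is a randomized function of $n$ independent records. We show that such a function returns $a$ with probability at most $1/4$.

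Let $\mathcal E$ be the event that some level is erased in all $n$ records. Its complement has probability $(1-2^{-n})^\ell\le1/8$.

Consider a reference experiment in which all the bits $b_v$ are uniform. A true record fixes exactly $\ell+1$ of these bits. Hence the probability of any event in the true experiment is at most $2^{(\ell+1)n}$ times its probability in the reference experiment.

Suppose that level $s$ is erased in every record. For $\xi\in\mathbb F_s$, change $a$ by replacing $a_s$ with
\[
a_s+\xi\prod_{t>s}\big(y_t-\iota_{s,t}(a_t)\big).
\]
This gives $|\mathbb F_s|$ distinct leaves. Their shares at levels $t<s$ agree, because those shares do not involve $a_s$. Their shares at levels $t>s$ agree, because the added term vanishes at $y_t=\iota_{s,t}(a_t)$. So in the reference experiment, on $\mathcal E$, the posterior distribution of $a$ is uniform on at least $2^{\ell^2}$ leaves. The probability of returning $a$ in the true experiment is therefore at most
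\[
1/8+2^{(\ell+1)n}\,2^{-\ell^2}\le1/4 .
\]

Let $\Dist_a$ be the point mass at $(x_a,1)$. Under $\Dist_a$, the hypothesis $h_a$ has risk $0$, and every other member of $\Hyp_0$ has risk $1/2$. A member of $\Hyp_0$ with excess risk below $1/2$ thus identifies $a$. So do risk estimates with uniform error below $1/4$. This proves statements~3 and~4.\qed

\subsection{Proof of Theorem~\ref{thm:race}}

The argument has the following steps.
\begin{enumerate}
\item We describe the race up to a time $\tau$ by a single vector.
\item We show that some detector is likely to have fired by time $\tau$.
\item We show that the race disturbs few validation registers.
\item We show that a hypothesis of large risk is unlikely to fire by time $\tau$ while leaving few registers disturbed.
\end{enumerate}
Throughout, $g$ ranges over the countably many indices with $T_g\ne0$. Note that $\lambda\le1/2$.

\paragraph{Step 1: The state after a detector fires}
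Let $\Omega$ be a unit vector that purifies $\omega$. Let $\mathcal W$ be the Hilbert space of the $n+m$ labeled registers together with their purifying systems. The operators of Definition~\ref{def:race} act as the identity on the purifying systems. Put
\[
\Xi=\Omega^{\otimes m},\qquad \psi=\Omega^{\otimes n}\otimes\Xi,\qquad
F_g=\big(e^{-\lambda\Lambda_g}\big)^{\otimes m},
\]
and set
\[
\alpha=\exp(-\lambda mr-\lambda^2m/8),\qquad \tau=e^k/\alpha .
\]
Define a vector $\phi$ in the Hilbert space $\mathcal V=L^2\big([0,\tau];\bigoplus_g\mathcal W\big)$ by
\[
\phi_g(t)=A_g^{1/2}e^{-tS/2}\psi .
\]
By the definition of $M_g$,
\begin{equation}\label{eq:phi}
\Prob[\hat g=g]\ge\|\phi_g\|^2,
\qquad
\|\phi\|^2=\int_0^\tau\langle\psi,Se^{-tS}\psi\rangle\,dt=1-\langle\psi,e^{-\tau S}\psi\rangle .
\end{equation}
Operators on $\mathcal W$ act on $\mathcal V$ separately for each $t$ and $g$.

\paragraph{Step 2: Some detector fires early}

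\begin{lemma}\label{lem:fire}
$\|\phi\|^2\ge\tr(Q\,\omega^{\otimes n})-e^{-k}$.
\end{lemma}

\begin{proof}
Suppose that $R(g)\le r$. The spectral distribution of $\Lambda_g$ in the state $\omega$ is supported on $[0,1]$ and has mean $R(g)$. By Hoeffding's lemma,
\[
\langle\Xi,F_g^{-1}\Xi\rangle=\big(\tr\omega e^{\lambda\Lambda_g}\big)^m\le1/\alpha .
\]
For every vector $v$, Cauchy--Schwarz gives $|\langle\Xi,v\rangle|^2\le\langle\Xi,F_g^{-1}\Xi\rangle\langle v,F_gv\rangle$. Hence $F_g\ge\alpha\proj\Xi$. Summing over these $g$, we obtain
\[
S\ge\alpha\sum_{g:R(g)\le r}T_g\otimes\proj\Xi\ \ge\ \alpha Q',
\qquad\text{where } Q'=Q\otimes\proj\Xi .
\]
It follows that
\[
e^{-\tau S}\le(I+\tau S)^{-1}\le(I+e^kQ')^{-1}\le I-Q'+e^{-k}I .
\]
The first inequality is $e^{-x}\le1/(1+x)$ for $x\ge0$. The second holds because inversion reverses the operator order. The third holds because the convex function $x\mapsto1/(1+e^kx)$ lies below its chord on $[0,1]$. Take expectations in $\psi$ and use~\eqref{eq:phi}.
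\end{proof}

\paragraph{Step 3: Few validation registers are disturbed}
Let $\Gamma=I-\proj\Omega$, and let $\Gamma_j$ be this projection acting on the $j$th validation register and its purifying system. The projections $\Gamma_j$ commute. Their sum $\mathsf N=\sum_{j=1}^m\Gamma_j$ counts the disturbed registers. For $J\subseteq\{1,\dots,m\}$, write $\Gamma_J=\prod_{j\in J}\Gamma_j$.

\begin{lemma}[Joint disturbance of $k$ registers]\label{lem:disturb}
If $|J|=k$, then $\|\Gamma_J\phi\|^2\le3(3k\lambda)^{2k}$.
\end{lemma}

\begin{proof}
We give the registers in $J$ complex coupling strengths and apply the Schwarz lemma. Write $\Lambda_g^{(j)}$ for $\Lambda_g$ acting on validation register $j$. Define $K:\mathcal W\to\bigoplus_g\mathcal W$ by its components
\[
K_g=T_g^{1/2}\otimes\exp\Big(-\frac\lambda2\sum_{j\notin J}\Lambda_g^{(j)}\Big).
\]
This operator is bounded, since $K^*K\le LI$. For $z\in\mathbb C^J$, define
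\[
B(z)=\bigoplus_g\exp\Big(-\frac\lambda2\sum_{j\in J}z_j\Lambda_g^{(j)}\Big),
\qquad S(z)=K^*B(z)^2K,
\]
\[
u_z(t)=e^{-tS(z)/2}\psi,\qquad \Phi(z)(t)=B(z)Ku_z(t).
\]
All the operators involved are bounded and $\tau$ is finite, so $\Phi:\mathbb C^J\to\mathcal V$ is entire. At $z=(1,\dots,1)$ we have $S(z)=S$ and $\Phi(z)=\phi$.

Let $\rho=1/(3k\lambda)$. If $\rho\le1$, the lemma follows from $\|\phi\|\le1$, so assume that $\rho>1$. When $|z_j|\le\rho$ for all $j\in J$, we have $\lambda\sum_j|z_j|\le1/3$, and hence
\[
\|B(z)^2-I\|\le e^{1/3}-1<0.4,\qquad \|B(z)\|^2\le e^{1/3}<1.4 .
\]
Consequently,
\[
\frac{d}{dt}\|u_z(t)\|^2=-\operatorname{Re}\big\langle Ku_z(t),B(z)^2Ku_z(t)\big\rangle\le-0.6\,\|Ku_z(t)\|^2 .
\]
Since $\|u_z(0)\|=1$, integration gives $\int_0^\tau\|Ku_z(t)\|^2dt\le1/0.6$. Thus
\begin{equation}\label{eq:polydisc}
\|\Phi(z)\|^2\le1.4/0.6<3\qquad\text{whenever }\max_{j\in J}|z_j|\le\rho .
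\end{equation}
This bound does not involve $T$ or $\tau$.

If $z_j=0$ for some $j\in J$, then $K$, $B(z)$ and $S(z)$ all act as the identity on register $j$ and its purifying system. That pair remains in the state $\Omega$, so $\Gamma_J\Phi(z)=0$. Every monomial in the Taylor series of $\Gamma_J\Phi$ is therefore divisible by $\prod_{j\in J}z_j$. In particular,
\[
\zeta\longmapsto\zeta^{-k}\,\Gamma_J\Phi(\zeta,\dots,\zeta)
\]
extends to an entire function of one variable. By~\eqref{eq:polydisc}, its norm on the circle $|\zeta|=\rho$ is at most $\sqrt3\,\rho^{-k}$. The maximum principle gives the same bound at $\zeta=1$.
\end{proof}

Set
\[
s=k+70k^2\lambda^2m,
\]
and let $\Pi$ be the spectral projection of $\mathsf N$ onto $[0,s]$.

\begin{lemma}\label{lem:tail}
$\|(I-\Pi)\phi\|^2\le3e^{-k}$.
\end{lemma}

\begin{proof}
If $k>m$, then $\Pi=I$. Otherwise, use the identity $\sum_{|J|=k}\Gamma_J=\binom{\mathsf N}{k}$. For integers $i>s$ we have $\binom ik\ge(s/k)^k$, so
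\[
I-\Pi\le(k/s)^k\sum_{|J|=k}\Gamma_J .
\]
By Lemma~\ref{lem:disturb} and the bound $\binom mk\le(em/k)^k$,
\[
\|(I-\Pi)\phi\|^2\le3\Big(\frac{9e\,k^2\lambda^2m}{s}\Big)^k\le3e^{-k},
\]
where the last step uses $9e^2<70$.
\end{proof}

\paragraph{Step 4: Hypotheses of large risk fire slowly}

\begin{lemma}\label{lem:slow}
For every $g$,
\[
\|\Pi F_g\Pi\|\le\exp\Big(-\lambda mR(g)+\tfrac{53}{4}k\lambda^2m+\tfrac18\Big).
\]
\end{lemma}

\begin{proof}
First consider one register and its purifying system. Put $\beta=1/(8k)$ and
\[
b=\langle\Omega,e^{-\lambda\Lambda_g}\Omega\rangle+\frac{\lambda^2}{2\beta}.
\]
Then $b\ge e^{-\lambda}\ge1/2$. Also,
\[
b\le1-\lambda R(g)+\lambda^2/2+4k\lambda^2\le\exp\big(-\lambda R(g)+\tfrac92k\lambda^2\big).
\]

Let $v$ be a unit vector, and let $p=\langle v,\Gamma v\rangle$. The pure states $v$ and $\Omega$ are at trace distance $\sqrt p$, and the spectrum of $e^{-\lambda\Lambda_g}$ lies in an interval of length $\lambda$. Hence
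\[
\langle v,e^{-\lambda\Lambda_g}v\rangle
\le\langle\Omega,e^{-\lambda\Lambda_g}\Omega\rangle+\lambda\sqrt p
\le b+\frac{\beta p}{2}\le b(1+\beta p).
\]
This says that $e^{-\lambda\Lambda_g}\le b(I+\beta\Gamma)$. Tensor powers preserve inequalities between positive operators, so $F_g\le b^m(1+\beta)^{\mathsf N}$. Therefore $\|\Pi F_g\Pi\|\le b^me^{\beta s}$. It remains to note that $\beta s=\frac18+\frac{35}4k\lambda^2m$.
\end{proof}

\paragraph{Completing the proof}
Call $g$ \emph{bad} if $R(g)>r+\eta$. Write $u(t)=e^{-tS/2}\psi$, so that $\|u(t)\|\le1$. Since $\phi_g(t)=(T_g^{1/2}\otimes F_g^{1/2})u(t)$ and $\|\Pi F_g^{1/2}\|^2=\|\Pi F_g\Pi\|$,
\[
\|\Pi\phi_g(t)\|^2\le\|\Pi F_g\Pi\|\ \langle u(t),(T_g\otimes I)u(t)\rangle .
\]
Sum over bad $g$, use $\sum_gT_g\le LI$, and integrate over $[0,\tau]$. By Lemma~\ref{lem:slow} and the definition of $\tau$,
\[
\sum_{g\text{ bad}}\|\Pi\phi_g\|^2
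\le\tau L\sup_{g\text{ bad}}\|\Pi F_g\Pi\|
\le\exp\Big(\ln L+k+\tfrac18+14k\lambda^2m-\lambda m\eta\Big).
\]
By~\eqref{eq:params},
\[
\lambda m\eta-14k\lambda^2m=\frac{m\eta^2}{56k}\ge\ln L+3k,
\]
so the sum is at most $e^{-k}$. Combining this with~\eqref{eq:phi} and Lemmas~\ref{lem:fire} and~\ref{lem:tail}, we get
\begin{align*}
\Prob[R(\hat g)\le r+\eta]
&\ge\|\phi\|^2-\|(I-\Pi)\phi\|^2-\sum_{g\text{ bad}}\|\Pi\phi_g\|^2\\
&\ge\tr(Q\,\omega^{\otimes n})-5e^{-k}.
\end{align*}
Since $5e^{-k}\le\delta$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:share}}

Let $(M^{(i)}_g)_g$ be the POVM of the $i$th rule, and put $T_g=\sum_{i=1}^NM^{(i)}_g$. Then $\sum_gT_g=NI$, so $T$ has size $N$. For any $\Dist$, $r$ and $i$, the effect
\[
Q=\sum_{g:R(g)\le r}M^{(i)}_g
\]
meets the hypothesis of Theorem~\ref{thm:race}, and $\tr(Q\,\omega^{\otimes n})=\Prob[R(\hat h_i)\le r]$. This proves the first statement.

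For the second, take an $(\epsilon,\delta_0)$-PAC rule for each $\Hyp_i$, and let each rule ignore the samples that it does not need. For every $\Dist$, one of the finitely many $\Hyp_i$ has the same infimal risk as $\Hyp$. Apply the first statement with $r=\inf_{h\in\Hyp}R(h)+\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:partition}}

\paragraph{Step 1: Learning one part}
This step is the classical analysis of the DERM rule of~\cite{MP} on a single part $P$. Measure each of $n$ registers with the root POVM of $P$, obtaining independent pairs $(Z_j,Y_j)$. For $h\in P$, put
\[
R'(h)=\E|f_h(Z)-Y|,\qquad \hat R(h)=\frac1n\sum_{j=1}^n|f_h(Z_j)-Y_j| .
\]
Definition~\ref{def:partition} gives $|R(h)-R'(h)|\le\epsilon/8$. Since $|f(z)-y|=y+(1-2y)f(z)$, the loss class has the same Rademacher averages as $\F_P$.

We use the theorem of Mendelson and Vershynin~\cite[Theorem~1]{MV}. It states that there are absolute constants $c_0,C_0$ such that, for any class $\F$ of functions bounded by $1$, any probability measure $\nu$ and any $t\in(0,1)$, the $t$-covering number of $\F$ in $L^2(\nu)$ is at most $(2/t)^{C_0\fat_{c_0t}(\F)}$. Symmetrization, Dudley's entropy bound truncated at a level $t_0$, and McDiarmid's inequality then give, with probability at least $1-\delta/2$,
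\[
\sup_{h\in P}|\hat R(h)-R'(h)|
\le C_1\Bigg(t_0+\frac1{\sqrt n}\int_{t_0}^1\sqrt{\fat_{c_0t}(\F_P)\ln\frac2t}\;dt+\sqrt{\frac{\ln(4/\delta)}n}\Bigg),
\]
with an absolute constant $C_1\ge1$. Take $t_0=\epsilon/(16C_1)$ and $c=c_0/(16C_1)$. The integral is then $O(\sqrt d)$. So for some $n=O((d+\log(2/\delta))/\epsilon^2)$, the right side is at most $\epsilon/8$.

Return a hypothesis that minimizes $\hat R$ over $P$ to within $\epsilon/8$. With probability at least $1-\delta/2$, its risk is at most $\inf_{h\in P}R(h)+5\epsilon/8$.

\paragraph{Step 2: Combining the parts}
Apply Theorem~\ref{thm:share} to these $|\Part|$ rules, with $\eta=3\epsilon/8$ and with $\delta/2$ in place of $\delta$. This gives the upper bound.

\paragraph{Step 3: Optimality}
Let $\X$ consist of $v$ orthogonal pure states, and let $\Hyp$ contain all Boolean functions of the outcome of measuring in that basis. This is classical agnostic learning with VC dimension $v$. It needs $\Omega(v/\epsilon^2)$ samples when $\epsilon$ and $\delta$ are below absolute constants~\cite[Theorem~6.8]{SB}. For $v=d$, the class is one part of dimension at most $d$. For $v=\lfloor\log_2N\rfloor$, it splits into at most $N$ singletons, each of dimension zero. The larger of the two lower bounds is $\Omega((d+\log N)/\epsilon^2)$.\qed

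\subsection{Proof of Theorem~\ref{thm:cover}}

Let $(M_g)_g$ be an $(\epsilon,1/8)$-PAC rule. It is an operator list of size one. It is also an $\epsilon$-cover, as witnessed by the sum of the $M_g$ over hypotheses with excess risk at most $\epsilon$. This proves the first inequality.

For the second, let $n=\dop(\epsilon)<\infty$, and let $T$ be an $\epsilon$-cover on $n$ samples of size at most $e^{\epsilon^2n}$. Take $J=\lceil\log_8(2/\delta)\rceil$ blocks of $n$ samples, and let a superscript $(j)$ denote action on block $j$. The operator list $T'_g=\sum_{j=1}^JT_g^{(j)}$ has size at most $L=Je^{\epsilon^2n}$.

Fix $\Dist$, put $r=\inf_hR(h)+\epsilon$, and let $Q$ be the effect supplied by the cover. The effects $Q^{(j)}$ commute, so
\[
Q':=I-(I-Q)^{\otimes J}\ \le\ \sum_{j=1}^JQ^{(j)}\ \le\sum_{g:R(g)\le r}T'_g .
\]
Moreover, $\tr(Q'\omega^{\otimes Jn})\ge1-8^{-J}\ge1-\delta/2$. Apply Theorem~\ref{thm:race} with $\eta=\epsilon$ and with $\delta/2$ in place of $\delta$. The resulting race is $(2\epsilon,\delta)$-PAC. With $k=\lceil\ln(10/\delta)\rceil$, it uses
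\[
Jn+\Big\lceil\frac{56k(\epsilon^2n+\ln J+3k)}{\epsilon^2}\Big\rceil
\]
samples, which is of the stated order.\qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

Put $\theta=\epsilon/4$ and $n=\lceil(2q+17)/\theta\rceil$. Fix a set $\Hyp'$ of $\lfloor W\theta^{-q}\rfloor+1$ hypotheses, or take $\Hyp'=\Hyp$ if there are fewer. On $n$ samples, ignoring the labels, define
\[
T_h=\mathbf 1[h\in\Hyp']\,I+\sum_{J\subseteq\{1,\dots,n\},\ |J|=q}\ \prod_{j\in J}E_h^{(j)} .
\]
This list has size at most $L=\binom nqW+W\theta^{-q}+1$, and $\ln L=O(q\log(2/\epsilon)+\log W)$. We show that it is a $3\theta$-cover.

Fix $\Dist$, and let $p_h=\tr(\E[X]E_h)$. Then
\[
|R(h)-\Prob[Y=1]|\le p_h,\qquad \sum_hp_h^q\le W .
\]
Choose $h_*$ with excess risk at most $\theta$.

Suppose first that $p_{h_*}\le\theta$. At most $W\theta^{-q}$ hypotheses have $p_h>\theta$, so some $g\in\Hyp'$ has $p_g\le\theta$. Its excess risk is at most $3\theta$, and we take $Q=I\le T_g$.

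Suppose instead that $p_{h_*}>\theta$. Let $Q$ be the effect of obtaining at least $q$ ones when $h_*$ is measured on each register. The operators $E_{h_*}^{(j)}$ commute, so the union bound gives $Q\le T_{h_*}$. The number of ones is binomial with mean at least $2q+17$. By the Chernoff bound, $\tr(Q\,\omega^{\otimes n})\ge1-e^{-17/8}\ge7/8$.

Theorem~\ref{thm:race}, with $\eta=\theta$ and $\delta=1/8$, completes the proof.\qed

\subsection{Verification of Example~\ref{ex:single}}\label{sec:single}

Under $\Dist_i$, let $Y$ be uniform and let $X=(I+4\epsilon(2Y-1)G_i)/\dim\Hilb$. The $i$th hypothesis has risk $1/2-2\epsilon$ and the others have risk $1/2$, so the learner must identify $i$. Under $\Dist_0$, let $Y$ be uniform and let $X$ be maximally mixed. Write $P_i$ for the law of the transcript of an $n$-sample rule under $\Dist_i$.

Condition on the labels and on the earlier outcomes, and let $(M_z)_z$ be the next measurement. Put $c_i(z)=\tr(M_zG_i)/\tr M_z$. The likelihood ratio of outcome $z$ under $\Dist_i$ against $\Dist_0$ is $1\pm4\epsilon c_i(z)$. Anticommutation gives $\|\sum_ic_iG_i\|=(\sum_ic_i^2)^{1/2}$. Taking the expectation of $\sum_ic_i(z)G_i$ in the state $M_z/\tr M_z$ therefore shows that $\sum_ic_i(z)^2\le1$.

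Each $c_i(z)$ has mean zero under $\Dist_0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. The chain rule for relative entropy gives $\sum_iD(P_0\|P_i)\le16\epsilon^2n$. By Pinsker's inequality, the success probability averaged over $i$ is at most $1/N+\sqrt{8\epsilon^2n/N}$. For this to reach $3/4$, we need $n\ge N/(128\epsilon^2)$.\qed

\end{document}
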